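\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title[Neighborliness by Interpolation from Below]
{Neighborliness of Marginal Polytopes by Interpolation from Below}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
  Kahle proved that the marginal polytope of a hierarchical model is
  $(2^{g-1}-1)$-neighborly, where $g$ is the least size of a non-face
  of its simplicial complex. A short, self-contained proof is given for
  arbitrary finite state spaces. One induction shows that a real
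  function on a finite product set can be interpolated from below, at
  fewer than $2^{k}$ prescribed points, by a sum of functions of at most
  $k$ variables each. The geometric and the probabilistic form of the
  theorem, and Kahle's degree bound for the toric ideal, follow from
  three choices of the function.
\end{abstract}

\maketitle

\section{Introduction}

The marginal polytope of a hierarchical model consists of the marginals
that a probability measure can have, and its faces tell which supports
occur in the closure of the model. Kahle \cite{Kah} showed that every
sufficiently small set of vertices spans a face. He first bounds the
supports of vectors in the kernel of the marginal map, and then appeals
to general theorems on exponential families. In this note we construct
the supporting hyperplanes and the approximating measures directly. We
start with notation, which largely follows \cite{Kah}.

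Let $N=\{1,\dots,n\}$, let $\X_1,\dots,\X_n$ be non-empty finite sets,
and put $\X=\prod_{i\in N}\X_i$. For $B\subseteq N$, the restriction of
$x\in\X$ to $B$ is written $x_B\in\X_B=\prod_{i\in B}\X_i$. A
hierarchical model is specified by a simplicial complex $\Delta$, that
is, a non-empty family of subsets of $N$ closed under taking subsets. Its
maximal members are its facets. Throughout, we assume $N\notin\Delta$
and set
\[
  g=\min\{|G| : G\subseteq N,\ G\notin\Delta\}\ \ge 1 .
\]
The marginal matrix $A$ has a column $A_x\in\R^d$ for each $x\in\X$, and
a row for each of the $d$ pairs $(F,y)$ with $F$ a facet and $y\in\X_F$.
This row is the indicator function of $\{x\in\X : x_F=y\}$. Thus $Au$
lists the marginals of a table $u\in\R^{\X}$ on the facets.

\begin{definition}[Marginal polytope]
  The \emph{marginal polytope} of the model is
  $Q_\Delta=\conv\{A_x : x\in\X\}$. A polytope is \emph{$s$-neighborly}
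  if every set of at most $s$ of its vertices is the vertex set of a
  face.
\end{definition}

We will work in the row span of $A$. For $k\ge0$, say that a real
function on $\X$ has \emph{order at most $k$} if it is a sum of functions
that each depend on at most $k$ coordinates. Any set of at most $g-1$
coordinates lies in a facet $F$, and any function of $x_F$ is a linear
combination of the rows $(F,y)$. Therefore every $f$ of order at most
$g-1$ can be written, for some $\theta\in\R^d$, as
\begin{equation}\label{eq:row}
  f(x)=\langle\theta,A_x\rangle \qquad (x\in\X).
\end{equation}

\begin{example}[Pair interactions]\label{ex:pairs}
  Let $\X=\{0,1\}^n$ with $n\ge3$, and let $\Delta$ consist of the sets
  with at most two elements. Then $g=3$, the functions \eqref{eq:row} are
  the polynomials of degree at most two in $x_1,\dots,x_n$, and
  $Q_\Delta$ is affinely isomorphic to the Boolean quadric polytope.
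\end{example}

The algebraic counterpart of $Q_\Delta$ is the toric ideal
\[
  \mathcal{I}_\Delta=\bigl\langle\, p^u-p^v :
  u,v\in\mathbb{N}_0^{\X},\ Au=Av \,\bigr\rangle
  \subseteq\mathbb{C}[p_x : x\in\X],
  \qquad p^u=\prod_{x\in\X}p_x^{u(x)} .
\]
Section~\ref{sec:degree} contains Kahle's lower bound for the degrees of
its generators, and Section~\ref{sec:neighborly} his main result, the
neighborliness theorem. Each is deduced directly from
Lemma~\ref{lem:below} and equation \eqref{eq:row}. No cited result is
used in a proof.

\section{The degree bound}\label{sec:degree}

\begin{theorem}[{cf.\ \cite[Theorem 5]{Kah}}]\label{thm:degree}
  Every non-zero $m\in\R^{\X}$ with $Am=0$ has at least $2^{g-1}$
  positive and at least $2^{g-1}$ negative entries. Every monomial
  occurring in an element of $\mathcal{I}_\Delta$ involves at least
  $2^{g-1}$ distinct indeterminates. In particular, a non-zero binomial
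  $p^u-p^v\in\mathcal{I}_\Delta$ satisfies
  $|\supp u|,|\supp v|\ge2^{g-1}$, its degree is at least $2^{g-1}$, and
  if its degree equals $2^{g-1}$ then both monomials are square free.
\end{theorem}

\begin{remark}[Null designs]
  In \cite{Kah} the bound is obtained for binary variables from an
  expansion in characters, and larger state spaces are then collapsed to
  binary ones. Bounds of this kind are older in design theory. A non-zero
  null $t$-design has at least $2^{t+1}$ non-zero entries \cite{FP}, and
  at least $2^t$ of each sign \cite{DFS}; see \cite[Section 1]{HINST}
  for a recent account. A standard argument from that area applies to
  tables as well: if all marginals on $t\ge1$ variables of a non-zero
  table vanish, then the table has two non-zero parallel slices, and in
  each of them all marginals on $t-1$ variables vanish. This gives
  Theorem~\ref{thm:degree} by an induction about as short as the one
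  below. The advantage of the induction below is that it also gives the
  neighborliness theorem at once.
\end{remark}

We first prove the interpolation lemma and then apply it to a vector in
the kernel.

\subsection{Interpolation from below}

\begin{definition}
  Let $f,h$ be real functions on a set, and let $S$ be a subset. We say
  that $f$ \emph{touches $h$ from below on $S$} if $f\le h$ everywhere
  and $f=h$ on $S$.
\end{definition}

\begin{lemma}\label{lem:below}
  Let $k\ge0$ be an integer and let $S\subseteq\X$ with $|S|<2^k$. Every
  $h:\X\to\R$ is touched from below on $S$ by a function $f$ of order at
  most $k$.
\end{lemma}

\begin{proof}
  We use induction on $n$, for all $k$ at once. If $S$ is empty, or if
  $n=0$ so that $\X$ is a single point, take the constant $f=\min h$.

  Otherwise $n,k\ge1$. Write the points of $\X$ as $(y,a)$ with
  $a\in\X_n$, and put $S_a=\{y : (y,a)\in S\}$. Let $S_b$ be a largest of
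  these slices, so that $|S_a|\le|S|/2<2^{k-1}$ for $a\ne b$. By
  induction, some $f_b$ of order at most $k$ touches $h(\cdot,b)$ from
  below on $S_b$. Again by induction, for each $a\ne b$ some $r_a$ of
  order at most $k-1$ touches $h(\cdot,a)-f_b$ from below on $S_a$. The
  function
  \begin{equation}\label{eq:step}
    f(y,x_n)=f_b(y)+\sum_{a\ne b}\one_{\{x_n=a\}}\,r_a(y)
  \end{equation}
  has order at most $k$. It equals $f_b$ where $x_n=b$, and $f_b+r_a$
  where $x_n=a\ne b$. So it touches $h$ from below on $S$.
\end{proof}

\begin{remark}[Related constructions]
  For binary variables, \eqref{eq:step} is the $(u\,|\,u+v)$
  decomposition familiar from Reed--Muller codes \cite[Chapter 13]{MS}.
  Spending a variable only on the smaller side of a split is the device
  by which Blum \cite{Blu} turns small decision trees into decision lists
  with short terms. It is also well known that plain interpolation on a
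  non-empty set $S\subseteq\{0,1\}^n$ is possible in degree at most
  $\log_2|S|$; see \cite{MR} and the references there. What we add is to
  carry the inequality $f\le h$, with $h$ arbitrary, through the
  induction. Since $h$ is arbitrary, the values that $f_b$ takes on the
  other slices need no control: they are absorbed into the next target
  $h(\cdot,a)-f_b$.
\end{remark}

\subsection{Vectors in the kernel}

\begin{proof}[Proof of Theorem \ref{thm:degree}]
  Suppose that $Am=0$ and that $S=\{x : m(x)>0\}$ has fewer than
  $2^{g-1}$ elements. Apply Lemma~\ref{lem:below} with $k=g-1$ and $h=m$.
  On $S$ we have $f=m$, and elsewhere $f\le m\le0$. Hence $fm\ge m^2$
  everywhere, and \eqref{eq:row} gives
  \[
    0=\langle\theta,Am\rangle=\sum_{x}f(x)m(x)\ge\sum_{x}m(x)^2 .
  \]
  So $m=0$. For the negative entries, replace $m$ by $-m$.

  If $u\ne v$ in $\mathbb{N}_0^{\X}$ and $Au=Av$, then taking $m=u-v$
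  shows that $p^u$ and $p^v$ each involve at least $2^{g-1}$
  indeterminates. Every monomial occurring in an element of
  $\mathcal{I}_\Delta$ is a multiple of such a monomial. Finally, the
  degree of a monomial is at least the number of its indeterminates, with
  equality only if it is square free.
\end{proof}

\section{Neighborliness}\label{sec:neighborly}

The exponential family $\mathcal{E}_\Delta$ of the model consists of the
probability measures
\[
  p_\theta(x)=\frac{e^{\langle\theta,A_x\rangle}}{Z(\theta)},
  \qquad Z(\theta)=\sum_{x\in\X}e^{\langle\theta,A_x\rangle},
  \qquad \theta\in\R^d .
\]
We write $\overline{\mathcal{E}_\Delta}$ for its closure in $\R^{\X}$.

\begin{theorem}[{\cite[Theorem 13]{Kah}}]\label{thm:main}
  With $g$ the least size of a non-face of $\Delta$, the following hold.
  \begin{description}
  \item[Geometric form] For each $S\subseteq\X$ with $|S|<2^{g-1}$, some
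    face of $Q_\Delta$ contains $A_x$ exactly when $x\in S$. In
    particular, $Q_\Delta$ is $(2^{g-1}-1)$-neighborly.
  \item[Probabilistic form] The closure $\overline{\mathcal{E}_\Delta}$
    contains all probability measures $q$ on $\X$ with
    $|\supp q|<2^{g-1}$.
  \end{description}
\end{theorem}

\begin{proof}
  In both parts we apply Lemma~\ref{lem:below} with $k=g-1$ and write $f$
  as in \eqref{eq:row}.

  For the geometric form, let $h=\one_S$. Then
  $\langle\theta,A_x\rangle=1$ for $x\in S$, and
  $\langle\theta,A_x\rangle\le0$ for all other $x$. So the inequality
  $\langle\theta,z\rangle\le1$ is valid on $Q_\Delta$ and defines the
  required face.

  For the probabilistic form, let $S=\supp q$ and $h=\log(q+\varepsilon)$
  with $\varepsilon>0$. Then $e^f=q+\varepsilon$ on $S$, and
  $0<e^f\le\varepsilon$ elsewhere. As $\varepsilon\to0$ we get
  $e^f\to q$, hence $Z(\theta)\to1$ and $p_\theta\to q$.
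\end{proof}

\begin{example}[A triangle]
  In Example~\ref{ex:pairs} take $n=3$, $S=\{000,110,011\}$ and
  $h=\one_S$. The slices are $S_0=\{00,11\}$ and $S_1=\{01\}$. On the
  larger one we may use $f_0=h(\cdot,0)=1-x_1-x_2+2x_1x_2$. The next
  target $h(\cdot,1)-f_0$ takes the values $-1,1,0,-1$ at $00,01,10,11$,
  and $r_1=-1-2x_1+2x_2$ touches it from below on $S_1$. The triangle
  spanned by $S$ is therefore the face defined by
  \[
    1-x_1-x_2+2x_1x_2+x_3(-1-2x_1+2x_2)\le1 .
  \]
\end{example}

\begin{remark}[Earlier proofs]
  In \cite{Kah}, Theorem~\ref{thm:main} is deduced from
  Theorem~\ref{thm:degree} through two general results: the description
  of $\overline{\mathcal{E}_\Delta}$ by binomial equations
  \cite[Theorem 3.2]{GMS}, and the correspondence between supports in
  $\overline{\mathcal{E}_\Delta}$ and faces of $Q_\Delta$. This passage
  from the kernel to the faces is developed further in
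  \cite[Theorem 4 and Lemma 7]{RKA} and \cite[Lemma 7]{Mon}. Written out
  in full, and with the slicing argument for null designs in place of
  characters and collapsing, that route has four steps. One bounds the
  supports of kernel vectors, obtains a supporting hyperplane from
  Farkas' lemma or an equivalent fact about polytopes, shows that the
  system $\langle\theta,A_x\rangle=\log q(x)$, $x\in\supp q$, is
  solvable, and passes to a limit. Lemma~\ref{lem:below} is the linear
  programming dual of the first step. Proving it directly takes about as
  long as that step alone and replaces the first three, so that the proof
  of Theorem~\ref{thm:main} involves neither the kernel nor any duality
  or separation theorem.
\end{remark}

\begin{remark}[Weaker bounds]
  The product of the Hamming distances to the points of $S$ is
  non-negative and vanishes exactly on $S$; compare the proof of
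  \cite[Theorem 3.1]{HINST}, where such a product is paired with a null
  design. It has order at most $|S|$, and so yields
  $(g-1)$-neighborliness. For binary variables and the complex of all
  sets of size at most $k$, Maksimenko \cite{Mak} obtained
  $(k+\lfloor k/2\rfloor)$-neighborliness. He attributes the case $k=2$,
  which is Example~\ref{ex:pairs}, to Deza, Laurent and Poljak.
\end{remark}

\begin{remark}[Sharpness]
  The parity vectors used in \cite{Kah} show that the bounds cannot be
  improved when $g\ge2$ and every $\X_i$ has at least two elements, say
  $0$ and $1$. Let $G$ be a non-face of size $g$. Put
  $m(x)=(-1)^{x_1+\dots+x_n}$ if $x\in\{0,1\}^n$ vanishes outside $G$,
  and $m(x)=0$ otherwise. Each facet misses some $i\in G$, and flipping
  $x_i$ cancels the terms of its marginal in pairs. Thus $Am=0$, and $m$
  has $2^{g-1}$ entries of each sign. The columns with $m(x)=1$ and those
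  with $m(x)=-1$ have the same barycenter, so a face containing the
  former contains the latter. The columns are distinct vertices, by
  Theorem~\ref{thm:main} with $|S|=1$. Hence $Q_\Delta$ is not
  $2^{g-1}$-neighborly.
\end{remark}

\end{document}
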